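# Large-Signal Grid-Synchronization Stability of Networks of PLL-Based VSCs: A Lyapunov Function and, for Well-Damped PLLs, Reduction to a Single Converter

Claude

*Autonomous unpublished manuscript*

*Abstract*—The grid-synchronization stability (GSS) of one voltage source converter (VSC) with a phase-locked loop (PLL) is well understood, but the cosine coupling between VSCs defeats the usual energy function. This paper treats any number of VSCs with unequal PI gains, ideal current loops and unity power factor, tied to an infinite bus by series RL branches (radial, or with uniform R/X). The indefinite damping is retained. First, an analytical Lyapunov function is constructed. For angle deviations up to π, it decreases whenever each terminal voltage passes a local test, whose constant is optimal. Second, under three explicit conditions on grid strength, PLL speed and PLL damping, the region of attraction is proved to contain a product of planar regions. Each is bounded, on the side where synchronism is lost, by the true stability boundary of one reference VSC, regardless of network size and topology. For lossless networks and zero-voltage faults, no network then has a shorter critical clearing time than the reference. In a published test case with short-circuit ratio 2, the reference needs only 1.6% extra loading. With fixed-frequency reactances it needs none, so that the single VSC is exactly the worst case.

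## I. INTRODUCTION

A PLL-based VSC can lose synchronism after a severe voltage sag. For one VSC on an infinite bus, Zhang, Zhang and Cai [1] found a Lyapunov function (LF) that accounts for the indefinite damping, and used it to estimate the region of attraction (ROA); see also [2]. They presented this as a first step towards interconnected VSCs. Two questions arise there: whether the network has a comparable LF, and whether a single-converter study guarantees anything for a plant of unequal converters.

For small signals, reductions to one converter are known [3]. For large signals, aggregated models are used [4], but they approximate a non-coherent plant without bounding its behavior. The interactions are estimated by an extended invariance principle in [5] and treated as bounded disturbances in [6]. Two recent methods also admit grid-forming converters. The small-gain method of [7] gives an ellipsoidal ROA estimate, but for first-order PLLs. The local energy function of [8] covers PI-type PLLs with fixed reactances, and its dissipative region has to be bounded for each system. Both papers identify the cosine coupling as an obstacle to an energy function.

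This paper answers both questions for well-damped PLLs at unity power factor. Theorem 1 gives an LF whose derivative depends on the reactive coupling only through the terminal voltages. Theorems 2 and 3 bound the ROA and, for lossless networks, the zero-voltage critical clearing time (CCT) by those of one VSC. The bounds do not deteriorate as converters are added. Two classical ideas are used: the energy in the increment [9], and planar comparison systems for pendulum-like equations [10].

## II. NETWORK MODELING AND STEADY STATES

### A. The GSS Model of N VSCs

VSC $i$ injects the current $I_iz_i$, where $I_i>0$, $z_i=e^{\mathrm j\delta_i}$, and $\delta_i\in\mathbb R$ is its PLL angle relative to the grid. Its integral gain is $\nu_i^2$ and its proportional gain is $p_i=\gamma_i\nu_i$, so $\gamma_i/2$ is the nominal damping ratio. With terminal voltage $v_i=(d_i+\mathrm ju_i)z_i$, the model is

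$$
\begin{cases}
v_i=U+\sum_k\left(R_{ik}+\mathrm jX_{ik}w_k\right)I_kz_k,\qquad w_k=1+\dot\delta_k/\omega_g,\\
\dot\delta_i=\nu_i(\gamma_iu_i+x_i),\qquad \dot x_i=\nu_iu_i .
\end{cases}\tag{1}
$$

Here $R$ and $X$ are real symmetric matrices, and $U=1$ except during a fault. The first line is exact for radial networks of series RL branches, and for meshed ones with uniform R/X. For $N=1$, (1) is the model of [1] without reactive current. The value $\omega_g=\infty$, which fixes the reactances, is allowed throughout.

With $D=\operatorname{diag}(I_i)$, the condition $\gamma h<1$ of [1] becomes

$$P=\operatorname{diag}(I_i/p_i)-DXD/\omega_g\succ0.\tag{2}$$

Solving (1) for $\dot\delta$ requires inverting the matrix $[P_{ik}\cos(\delta_i-\delta_k)]$. Under (2) it is uniformly positive definite, so solutions exist for all time.

### B. The Class of Networks and Its Equilibrium Points

Let $\mathcal N(m,\rho,p,\gamma)$ consist of all systems (1), of any size, with

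$$X_{ik}\ge0,\quad X_{ii}>0,\quad |R_{ik}|\le\rho X_{ik},\quad \sum_kX_{ik}I_k\le m,\quad p_i\le p,\quad\gamma_i\ge\gamma.\tag{3}$$

Thus $1/m$ plays the role of the lowest short-circuit ratio (SCR). If $mp<\omega_g$, then (2) holds by diagonal dominance.

Suppose $m\sqrt{1+\rho^2}=\sin\delta_0$ with $0<\delta_0<\pi/2$. At rest $|v_i-1|\le\sin\delta_0$, so the map $\delta\mapsto(\arg v_i)_i$ sends $[-\delta_0,\delta_0]^N$ into itself. Brouwer's theorem gives an equilibrium point (EP) $(\delta^*,0)$ with $v_i^*=V_iz_i^*$ and $V_i>0$. Projecting $v_i^*$ on $e^{\mathrm j\delta_0}$ yields

$$|\delta_i^*|\le\delta_0,\qquad V_i\ge\cos\delta_0-\rho m.\tag{4}$$

If $\rho=0$, then $\operatorname{Im}v_i^*>0$, and hence $\delta_i^*>0$.

## III. NETWORK LYAPUNOV FUNCTION AND STABILITY CRITERIA

### A. The Lyapunov Function

This subsection assumes only (2). For any EP, put $\theta_i=\delta_i-\delta_i^*$ and $\zeta=z-z^*$. The proposed LF is

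$$W=\frac12\zeta^HP\zeta+\sum_i\frac{I_i}{2p_i}(\theta_i-\gamma_ix_i)^2.\tag{5}$$

By (1), $v-v^*=(R+\mathrm jX)D\zeta+XD\dot\zeta/\omega_g$. Multiply by $\zeta^HD$ and take real parts. The term $\mathrm jX$, which carries the cosine coupling, drops out:

$$\sum_iI_i\left[u_i\sin\theta_i+(d_i+V_i)(1-\cos\theta_i)\right]=\zeta^HDRD\zeta+\frac{d}{dt}\frac{\zeta^HDXD\zeta}{2\omega_g}.\tag{6}$$

With $\psi_i=(\theta_i+\sin\theta_i)/2$, each PLL satisfies

$$\frac1{p_i}\frac{d}{dt}\left[1-\cos\theta_i+\tfrac12(\theta_i-\gamma_ix_i)^2\right]=u_i\sin\theta_i+\frac{\psi_i^2}{\gamma_i^2}-\Big(x_i-\frac{\psi_i}{\gamma_i}\Big)^2 .$$

For $|\theta_i|\le\pi$, integrating $\cos^2(\theta/2)\le\cos(\theta/2)$ gives $\psi_i^2\le2(1-\cos\theta_i)=|\zeta_i|^2$. Also $\zeta^HDRD\zeta\le\sum_iI_ir_i|\zeta_i|^2$, where $r_i=\sum_k|R_{ik}|I_k$. Therefore

$$\dot W\le-\sum_iI_i\left[\Big(d_i+V_i-2r_i-\frac2{\gamma_i^2}\Big)(1-\cos\theta_i)+\Big(x_i-\frac{\psi_i}{\gamma_i}\Big)^2\right].\tag{7}$$

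For $|\theta_i|\le\pi$, both $W$ and $\sum_i[1-\cos\theta_i+(x_i-\psi_i/\gamma_i)^2]$ lie between positive multiples of $|\theta|^2+|x|^2$. This proves the first result.

**Theorem 1.** *Assume (2). A solution of (1) converges exponentially to the EP if, for some $\alpha>0$, all $i$ and all large $t$,*

$$|\theta_i|\le\pi,\qquad d_i+V_i\ge2r_i+2\gamma_i^{-2}+\alpha .$$

*In particular, the EP is exponentially stable if $V_i>r_i+\gamma_i^{-2}$ for all $i$.*

A single VSC with a slow PLL is stable for every $\gamma>0$ [1]. Networks are different, as shown in Appendix E.

**Proposition 1.** *For every $\chi\in(0,1)$, some lossless two-VSC network satisfying (2) has an unstable EP with $V_i=\chi\gamma_i^{-2}$. Moreover, for every $m\in(0,1)$, the EP (4) of some lossless two-VSC network with loading at most $m$ is unstable for arbitrarily slow, weakly damped PLLs.*

### B. Reduction to One Reference VSC

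A level set of $W$ makes all VSCs share one budget. To avoid this, each VSC is confined in its own phase plane until Theorem 1 applies.

The *reference VSC* is the single converter with gains $p,\gamma$ and loading $XI=\hat m<1$. Put

$$\nu=p/\gamma,\qquad\epsilon=\nu/\omega_g,\qquad h=\epsilon\hat m,\qquad K=1/(1-\gamma h).$$

In the time $\nu t$, it obeys

$$\delta'=\gamma u+x,\qquad x'=u,\qquad u=K(\hat m+hx-U\sin\delta).\tag{8}$$

Its EPs are $\delta_s=\arcsin\hat m$ and the saddle $\delta_u=\pi-\delta_s$. Let $x=S(\delta)$ be the stable manifold that enters the saddle from the left. This is the true stability boundary. By Lemma 1 below, its height is at most

$$x_m=\gamma(1-\hat m)+\sqrt{4\cos\delta_s-2\hat m(\delta_u-\delta_s)}\le\gamma(1-\hat m)+2.$$

Two quantities measure a swing. The first is the maximum $c(\gamma)$ of the solution of $f''+\gamma f'+f=0$, $f(0)=0$, $f'(0)=1$:

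$$c(2\cos\phi)=e^{-\phi\cot\phi},\qquad c(2\cosh\phi)=e^{-\phi\coth\phi}.$$

The function $c$ decreases, and $\gamma c(\gamma)$ increases from $c(1)>1/2$ to $1$ on $[1,\infty)$.

For the second, let $g$ be smooth and concave, with $g(0)=0$ and $g>0$ on $(0,\ell]$. Consider

$$\theta'=x-\gamma g(\theta),\qquad x'=-g(\theta).\tag{9}$$

For $\theta>0$, one has $\theta''<0$ wherever $\theta'=0$. So the backward orbit of the turning point $(\ell,\gamma g(\ell))$ is a decreasing graph $x=Y(\theta)\ge\gamma g(\theta)$ over $[0,\ell]$. Define $H(g,\ell)=Y(0)$.

Where $g\ge g_0\ge0$, the function $\frac12(x-\gamma g_0)^2+\int g\,d\theta$ has derivative $\gamma g(g_0-g)\le0$ along (9). Hence $H$ can be bounded by hand: if $g\ge g_0$ on $[\theta_1,\theta_2]$, then

$$Y(\theta_1)\ge\gamma g_0+\Big[(Y(\theta_2)-\gamma g_0)^2+2\int_{\theta_1}^{\theta_2}g\Big]^{1/2}.\tag{10}$$

The class $\mathcal N(m,\rho,p,\gamma)$ is called *admissible* if $\hat m,\sigma,\ell,a$ can be chosen as follows.

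**(C1)** $\gamma\ge1$, $\gamma h<1$, $\kappa:=K\epsilon(2\gamma+1)\le3/4$, $0<\sigma<\pi/2$, and

$$\hat m\ge m\sqrt{1+(\kappa+\rho)^2},\qquad\mu:=\sin\sigma\ge\hat m+hx_m .$$

**(C2)** With $A=\delta_u+\sigma$ and $g_1(\theta)=\sin(\sigma+\theta)-\mu$,

$$0<\ell<\pi-2\sigma,\quad A+\ell\le\frac{3\pi}2,\quad c(\gamma)A<H(g_1,\ell),\quad b:=\sigma\frac{A+\ell}{A-\ell}<\frac\pi2 .$$

**(C3)** $\min\{\cos b,\ \cos a-\mu\}>\max\{0,\ 2\gamma^{-2}+3\rho m-\cos\delta_s\}$. Here either $a=b$, or else $\rho=0$, $0<a<\pi/2$ and

$$\sqrt{1+\mu}\;c\big(\gamma\sqrt{1+\mu}\big)\,b<H(g_2,a),\qquad g_2(\theta)=(1-\mu)\sin\theta .$$

These conditions involve neither $N$ nor the topology. The extra loading required by (C1) is of second order in $p/\omega_g$ and $\rho$.

For $y>0$, let $x=L_i^y(\theta)$, $\theta\le0$, be the arc of the linear system $\theta'=x-\gamma_iK\theta$, $x'=-K\theta$ that rises from the axis $x=0$ to $(0,y)$. With $Y$ taken for $(g_1,\ell)$, set

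$$
S_i(\delta)=\begin{cases}S(\delta),&\delta\ge\sigma\\ L_i^{S(\sigma)}(\delta-\sigma),&\delta\le\sigma\end{cases}
\qquad
B_i(\theta)=\begin{cases}\sqrt K\,Y(\theta),&\theta\ge0\\ L_i^{\sqrt KY(0)}(\theta),&\theta\le0\end{cases}
$$

$$\mathcal D_i=\{(\delta,x):\ -\sigma-\ell<\delta<\delta_u,\ \ -B_i(-\delta-\sigma)<x<S_i(\delta)\}.\tag{11}$$

Both functions are defined and positive over this range (Appendix A). In particular, $\mathcal D_i$ contains every state with $\sigma\le\delta<\delta_u$ and $0\le x<S(\delta)$.

**Theorem 2.** *For every network in an admissible class, $\mathcal D_1\times\dots\times\mathcal D_N$ is forward invariant, and every solution in it converges exponentially to the EP (4).*

After any fault, it thus suffices to test each VSC separately at the clearing instant.

Now start at the EP and set $U=0$ for a time $T$. Let $T_{\rm cr}$ be the infimum of the durations after which the solution fails to return to that EP; a cycle slip counts as a failure. Let $T_1(m)$ be this CCT for the single VSC with loading $m$ and gains $p,\gamma$.

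**Theorem 3.** *If the lossless class $\mathcal N(m,0,p,\gamma)$ is admissible, then*

$$T_1(\hat m)\ \le\ \inf_{\mathcal N(m,0,p,\gamma)}T_{\rm cr}\ \le\ T_1(m).\tag{12}$$

*If $\omega_g=\infty$ and the conditions hold with $\hat m=m$, the single VSC has the shortest CCT in the class.*

The proofs are given in the Appendix.

## IV. VERIFICATION OF THE CONDITIONS AND AN EXAMPLE

### A. The Test Case of [1]

Take $m=0.5$, $p=20$, $\gamma=\sqrt2$, $\omega_g=100\pi$ and $\rho=0$. Choose

$$\hat m=0.508,\qquad\sigma=0.584,\qquad\ell=1.336,\qquad a=0.8.$$

Then $\kappa<0.179$, $m\sqrt{1+\kappa^2}<0.508$ and $\hat m+hx_m<0.5504<\mu=0.55136\ldots$, which gives (C1).

Next, $3.192<A<3.202$, so $c(\gamma)A=e^{-\pi/4}A<1.460$ and $b<1.425$. Table I applies (10) five times, starting from $Y(\ell)>0.549$. It shows that $H(g_1,\ell)\ge1.468$, which gives (C2).

TABLE I. LOWER BOUNDS FROM (10), ROUNDED DOWN

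| Interval of $\sigma+\theta$ | $g_0$ | $2\int g_1$ | $Y$ at left end |
|---|---|---|---|
| [1.80, 1.92] | 0.388 | 0.097 | 0.860 |
| [1.35, 1.80] | 0.422 | 0.396 | 1.278 |
| [1.10, 1.35] | 0.339 | 0.193 | 1.390 |
| [0.85, 1.10] | 0.199 | 0.137 | 1.450 |
| [0.584, 0.85] | 0 | 0.055 | 1.468 |

One application of (10) on $[0.4,0.8]$ gives $H(g_2,a)>0.74$, while the value to be exceeded is below $0.71$. Finally, $\min\{\cos b,\cos a-\mu\}>0.145$ and $1-\cos\delta_s<0.139$. This gives (C3).

Consequently, consider any lossless network with SCR at least 2 in the sense of (3), proportional gains at most 20, and damping ratios at least $1/\sqrt2$. Its zero-voltage CCT is at least that of the converter of [1] at SCR $1/0.508\approx1.97$. For $\omega_g=\infty$, the same numerical bounds hold with $\hat m=0.5$, and (12) becomes an equality.

### B. Very Weak Grids

For $\rho=0$ and every $m<1$, the class is admissible once $p/\omega_g$ is small enough and $\gamma$ is large enough.

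To see this, fix $m<\hat m<\mu<1$. For $\gamma\ge1$, one has $\kappa\le3Kp/\omega_g$ and $hx_m\le3p/\omega_g$, so (C1) holds for small $p/\omega_g$, uniformly in $\gamma$. Since $A<3\pi/2$, small $\ell$ and $a$ satisfy the angle constraints and $\cos a>\mu$. The remaining inequalities hold for large $\gamma$, because $c(\gamma)\le1/\gamma$ and $H(g,\ell)\ge\gamma g(\ell)$. Thus every SCR above 1 is reached.

## V. CONCLUSION

An analytical LF has been obtained for any number of unequal PLL-based VSCs, with the indefinite damping retained. For admissible classes, the true stability boundary of one reference VSC certifies the whole network, and Proposition 1 shows that some damping assumption is necessary. Conditions (C1)–(C3) are only sufficient, and the CCT comparison is proved only for zero-voltage faults on lossless networks. Reactive current injection, current-loop dynamics and grid-forming converters remain to be studied.

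## APPENDIX

Conditions (C1)–(C3) are assumed in parts A–D.

### A. Planar Barriers

**Lemma 1.** *$S$ is defined on $[\sigma,\delta_u]$, with $-(\gamma+1)\le S'\le0$ and $0\le S\le x_m$. Along it, $u<0<\delta'$ for $\sigma<\delta<\delta_u$.*

*Proof.* Put $\omega=\delta'$ and $n=-u/\omega=-S'$. By (8),

$$\omega'=-K(n+\gamma\cos\delta)\,\omega,\qquad n'=K[n^2+hn+(1+\gamma n)\cos\delta].$$

At the saddle, the bracket has one positive root. It exceeds $\gamma\cos\delta_s$ because $\gamma h<1$, so it gives the stable direction. The bracket is positive for $n\ge\gamma+1$, and negative for $n=0$ and $\pi/2<\delta\le\delta_u$. Hence, in backward time, $n$ cannot reach $\gamma+1$, nor can it reach $0$ while $\delta>\pi/2$. While $n$ is bounded, $\omega$ stays positive.

As long as $n>0$, one has $|u|=\sin\delta-\hat m-h\omega\le1-\hat m$, and so

$$(S-\gamma(1-\hat m))|S'|\le\omega|S'|=|u|\le\sin\delta-\hat m .$$

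Integration over the range where $S>\gamma(1-\hat m)$ gives $S\le x_m$. Thus $u\le K(\mu-\sin\delta)<0$ on $(\sigma,\pi/2]$, and $n$ cannot vanish there either. No EP has $x>0$, so the backward orbit reaches $\sigma$. ∎

In its own time $\nu_it$, each VSC has the form

$$\theta'=\Gamma u+x,\qquad x'=u,\qquad\Gamma\ge\gamma.$$

This form is preserved by shifting $\theta$ and by negating $(\theta,x,u)$. Call a continuous, piecewise smooth graph $x=B(\theta)$ a *barrier* for the bound $u\le F(\theta)$ if

$$\Gamma B'\le1,\qquad F\le B'(\Gamma F+B).$$

Under that bound, a positive gap $\xi=B(\theta)-x$ satisfies, almost everywhere,

$$\xi'=-(1-\Gamma B')u+B'x\ge-B'\xi\ge-\xi/\Gamma.\tag{A1}$$

So the gap stays positive, and it does not decrease where $B'\le0$.

Direct substitution gives two kinds of barrier.

1. The orbit of $u=-s\theta$ from $(-A,0)$ to $\theta=0$ is an increasing barrier for $F=-s\theta$. Its final height is $\sqrt s\,c(\Gamma\sqrt s)A$.
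2. A decreasing orbit with $u=F\le0$ and damping $\gamma$ is a barrier for $F$, for every $\Gamma\ge\gamma$. Multiplied by $\sqrt K$, it is a barrier for $KF$.

**Lemma 2.** *Let $g,\ell$ be as in (9), and let $s,A>0$ be any numbers with $\sqrt s\,c(\gamma\sqrt s)A<H(g,\ell)$. Suppose $u\le-Ks\theta$ on $[-A,0]$ and $u\le-Kg(\theta)$ on $[0,\ell]$. Let $B$ be $\sqrt KY$, continued to the left by a barrier of the first kind for $F=-Ks\theta$.*

*(i) $B$ is positive on $[-A,\ell]$. A solution starting below $B$ with $-A<\theta<\ell$ stays below $B$ and does not reach $\ell$, as long as $\theta>-A$.*

*(ii) Suppose also that $u<0$ whenever $\theta>0$, and that $x$ takes both signs at arbitrarily large times. If $0<\lambda\le1$ and eventually $\theta>-\lambda A$, then eventually $\theta<\lambda\ell$.*

*Proof.* (i) Since $c$ decreases, the left arc starts to the left of $-A$. The gap stays positive by (A1). At a first arrival at $\ell$, one would have $\theta'<(\sqrt K\gamma-K\Gamma)g(\ell)\le0$, which is impossible.

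(ii) By concavity $g(\theta)\ge\lambda g(\theta/\lambda)$, so (i) applies to $\lambda B(\theta/\lambda)$ on $[-\lambda A,\lambda\ell]$. There are arbitrarily late times with $x=0$ and $u\ge0$. At such a time $\theta\le0$, so the state is below this barrier. ∎

By (C2), Lemma 2 applies with $g=g_1$ and $s=1$, and its barrier for $\Gamma=\gamma_i$ is $B_i$. The reference orbit on $S$ satisfies the bound of the lemma and does pass $\sigma+\ell$. Therefore

$$x_m\ge S(\sigma)\ge\sqrt KH(g_1,\ell)>\sqrt K\,c(\gamma)A.\tag{A2}$$

Hence $S_i$ is positive on $[-\delta_u,\delta_u)$, and $|x|\le x_m$ on $\mathcal D_i$.

### B. Bound on the Terminal Voltages

**Lemma 3.** *If $U=1$ and $(\delta_k,x_k)\in\overline{\mathcal D_k}$ for all $k$, then every $w_k\ge0$, and*

$$|v_i-K|\le K\mu,\tag{A3}$$

$$u_i\le K(\hat m+hS(\delta_i)-\sin\delta_i)\quad\text{if }\delta_i\ge\sigma.\tag{A4}$$

*Proof.* Let $E$ be the continuous $2\pi$-periodic function that equals $S(\sigma)$ on $[-\sigma-\ell,\sigma]$, equals $S$ on $[\sigma,\delta_u]$, and is affine on the remaining arc. That arc has length at least $\pi/2$, and $2x_m/\pi\le\gamma+1$. So $E$ is $(\gamma+1)$-Lipschitz. Also $x_k\le E(\delta_k)$.

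Define

$$F(\phi)=K(\hat m+hE(\phi)-\sin\phi),\qquad\Omega=\gamma F+E=K(\gamma(\hat m-\sin\phi)+E).$$

Then $F+\sin\phi=\hat m(1+\epsilon\Omega)$, and $\epsilon\Omega$ is $\kappa$-Lipschitz. Moreover $\Omega\ge0$. This holds on $[\sigma,\delta_u]$ by Lemma 1, on $[-\sigma-\ell,\sigma]$ because $\Omega\ge\Omega(\sigma)$ there, and on the remaining arc because $\sin\phi\le\hat m$.

Let $\eta\ge0$ be the least number such that

$$\operatorname{Im}(e^{-\mathrm j\phi}v_i)\le F(\phi)+\eta\quad\text{for all }i,\phi.$$

Taking $\phi=\delta_k$ and $\phi=\delta_k+\pi$ bounds $u_k$ on both sides. One has $p_kF+\nu_kE\le\nu\Omega$: use $p_k\le p$ and $\nu_k\le\nu$ where $F\ge0$, and $\gamma_k\ge\gamma$ and $\Omega\ge0$ where $F<0$. Furthermore,

$$\epsilon(\gamma\max F+x_m)\le K\epsilon(2\gamma+2)\le4\kappa/3\le1 .$$

Hence $w_k$ lies within $\epsilon\gamma\eta$ of some $w_k^0\in[0,\,1+\epsilon\Omega(\delta_k)]$.

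Put $\Delta=\delta_k-\phi$, reduced to $[-\pi,\pi]$. For $|\Delta|\le\pi/2$, the inequality $|\Delta|\cos\Delta\le|\sin\Delta|$ gives

$$
\begin{aligned}
w_k^0\cos\Delta+\rho|\sin\Delta|&\le(1+\epsilon\Omega(\phi))\cos\Delta+(\kappa+\rho)|\sin\Delta|\\
&\le(1+\epsilon\Omega(\phi))\sqrt{1+(\kappa+\rho)^2}.
\end{aligned}
$$

For $|\Delta|>\pi/2$, the left side is at most $\rho$, so the final bound still holds. Summing with weights $X_{ik}I_k$ and using (C1) gives

$$\operatorname{Im}(e^{-\mathrm j\phi}v_i)\le-\sin\phi+\hat m(1+\epsilon\Omega(\phi))+m\epsilon\gamma\eta\le F(\phi)+\gamma h\eta .$$

Since $\gamma h<1$, minimality forces $\eta=0$. This gives $w_k\ge0$ and (A4). Finally, $F(\phi)\le K(\mu-\sin\phi)$ for every $\phi$, which gives (A3). ∎

### C. Proof of Theorem 2

*Invariance.* Up to a first exit time, Lemma 3 holds, and (A3) gives $|u_i+K\sin\delta_i|\le K\mu$. Thus the bounds of Lemma 2, with $g_1$ and $s=1$, hold both for $\theta=\delta_i-\sigma$ and for the negated variables with $\theta=-\delta_i-\sigma$.

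Lemma 2(i) excludes an exit through the lower or left boundary of $\mathcal D_i$. By (A4), $S_i$ is a barrier, which excludes the upper boundary. At $\delta_i=\delta_u$ one would then have $x_i<0$ and $u_i\le0$, hence $\dot\delta_i<0$. So there is no exit.

*Contraction of the swings.* Fix $i$ and let $\beta=\limsup|\delta_i|$. Note that $u_i<0$ for $\delta_i>\sigma$, and $u_i>0$ for $\delta_i<-\sigma$.

Suppose first that eventually $x_i\ge0$, or eventually $x_i\le0$. The bounded quantity $\delta_i-\gamma_ix_i$ has derivative $\nu_ix_i$, so $x_i$ is integrable. As $\dot x_i$ is bounded, $x_i\to0$ and $\delta_i$ converges. Since $u_i$ cannot stay away from zero, (A3) and (A4) place the limit in $[-\sigma,\sigma]\cup\{\delta_u\}$. The value $\delta_u$ is excluded, because the positive gap $S(\delta_i)-x_i$ does not decrease. Hence $\beta\le\sigma<b$.

Otherwise Lemma 2(ii) applies in both directions. With $\lambda=1$ it gives $\beta\le\sigma+\ell$, so $\sigma+\beta<A$. Letting $\lambda$ decrease to $(\sigma+\beta)/A$ gives $\beta\le\sigma+(\sigma+\beta)\ell/A$. That is, $\beta\le b$.

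*Voltage recovery.* We claim that

$$\liminf d_i\ge\min\{\cos b,\ \cos a-\mu\}.\tag{A5}$$

If $a=b$, this follows from $d_i\ge K(\cos\delta_i-\mu)$ and $K\ge1$.

In the other case $\rho=0$. Take $b'\in(b,\pi/2)$ so close to $b$ that the last inequality of (C3) holds for $b'$. Eventually all $|\delta_k|<b'$. Then $\operatorname{Im}v_i\ge0$, because $w_k\ge0$, and $K(1-\mu)\le\operatorname{Re}v_i\le K(1+\mu)$. With $\theta=-\delta_i$, this gives

$$-u_i\le-K(1+\mu)\theta\quad(\theta\le0),\qquad-u_i\le-Kg_2(\theta)\quad(\theta\ge0).$$

If $x_i$ keeps changing sign, Lemma 2(ii) shows that eventually $\delta_i>-a$. If not, $\delta_i$ converges as above, and its limit is nonnegative.

So eventually all angles lie in $[-a,b']$. By (1), the projection of $v_i$ on $e^{\mathrm jb'}$ is at least $\cos b'$. By (A3), its projection on $e^{-\mathrm ja}$ is at least $\cos a-\mu$. A sinusoid that is positive at both ends of an interval shorter than $\pi$ is concave on it. Hence $d_i$ is at least the smaller of these two values, and $b'\to b$ gives (A5).

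*Convergence.* Eventually $|\delta_i-\delta_i^*|<\pi$. By (4), (A5), (C3), $\delta_0\le\delta_s$ and $r_i\le\rho m$, the hypothesis of Theorem 1 holds. ∎

### D. Proof of Theorem 3

The upper bound holds because the single VSC with loading $m$ belongs to the class.

For the lower bound, let $(\hat\delta,\hat x,\hat u)$ be the fault-on solution of the reference. The functions $\hat\delta$, $\hat x$ and $\dot{\hat\delta}$ increase. By (A2),

$$\gamma S(\sigma)>\gamma c(\gamma)\pi>\pi/2>\sigma.\tag{A6}$$

Since $\gamma\hat x<\hat\delta$, the reference passes $\sigma$ below $S$. It then meets $S$ at a first time $T_*$, with $\hat\delta<\delta_u$. Clearing at $T_*$ leads to the saddle, so $T_1(\hat m)\le T_*$. By Theorem 2, it suffices to show that every VSC lies in its $\mathcal D_i$ for $t<T_*$.

*Comparison.* The function $M=\max_i|u_i|$ satisfies

$$M\le\hat m\Big[1+\Big(pM+\nu^2\int_0^tM\Big)\Big/\omega_g\Big],$$

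and $\hat u$ satisfies this with equality. Gronwall's inequality gives $|u_i|\le\hat u$, and so $|x_i|\le\hat x$ and $|\dot\delta_i|\le\dot{\hat\delta}$. Thus each lag $\hat\delta-\delta_k$ is nonnegative and nondecreasing. Also $w_k>0$, because $\dot{\hat\delta}/\omega_g\le K\epsilon(\gamma+2)<1$.

*The angles stay positive.* During the fault,

$$u_i=\sum_kX_{ik}I_kw_k\cos(\delta_k-\delta_i).$$

Until the time $t_1$ at which $\hat\delta=\pi/2$, all cosines are nonnegative, so $x_k\ge0$ and the angles do not decrease.

Suppose that $t_2\in(t_1,T_*)$ is the first time at which some $\delta_i$ vanishes. Since $|\dot\delta_i|\le\dot{\hat\delta}$ and $\hat\delta<\pi$, one has $\delta_i<\pi/2$ on $[t_1,t_2]$. On that interval,

$$\cos(\delta_k-\delta_i)\ge\min(0,\cos\delta_k)\ge\cos\hat\delta,$$

while $\cos(\delta_k-\delta_i)\ge\cos\hat\delta$ on $[0,t_1]$. Hence, for $t\in[t_1,t_2]$,

$$\int_0^tw_k\cos(\delta_k-\delta_i)\ge\int_0^t\cos\hat\delta+\frac1{\omega_g}\left[\int_0^{t_1}\dot\delta_k\cos\hat\delta+\int_{t_1}^t\dot\delta_k\min(0,\cos\delta_k)\right].$$

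As $\dot{\hat\delta}$ increases, the first term on the right is at least $(\sin\hat\delta(t)-\hat m)/\dot{\hat\delta}(t_1)\ge0$.

The bracket is nonnegative too. If $\delta_k(t)\le\pi/2$, its second integral vanishes and its first is nonnegative. Otherwise the second equals $\sin\delta_k(t)-1$. In that case put $\phi=\delta_s+\hat\delta(t)-\delta_k(t)$, so that $\delta_s\le\phi\le\pi-\delta_k(t)<\pi/2$. Monotonicity of the lag gives $\delta_k-\delta_k^*\ge\max(0,\hat\delta-\phi)$ on $[0,t_1]$. Integration by parts then yields

$$\int_0^{t_1}\dot\delta_k\cos\hat\delta\,dt\ge\int_\phi^{\pi/2}(\hat\delta-\phi)\sin\hat\delta\,d\hat\delta=1-\sin\phi\ge1-\sin\delta_k(t).$$

Thus $x_i\ge0$ on $[0,t_2]$, and

$$\delta_i(t_2)=\delta_i^*+\gamma_ix_i(t_2)+\nu_i\int_0^{t_2}x_i>0,$$

a contradiction.

*Membership.* Now $0<\delta_i\le\hat\delta<\delta_u$. Since $-u_i\le\hat u\le K\mu\le K(\sigma+\delta_i)$, Lemma 2(i) shows that the lower boundary of $\mathcal D_i$ is not reached.

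If $\delta_i\ge\sigma$, then $x_i\le\hat x<S(\hat\delta)\le S(\delta_i)$.

If $\delta_i<\sigma$, note that $y=\delta_i-\gamma_ix_i$ obeys $\dot y=\nu_i(\delta_i-y)/\gamma_i$ and so stays positive. Using $\gamma_iS_i'\le1$ and (A6),

$$\gamma_iS_i(\delta_i)\ge\gamma_iS(\sigma)-\sigma+\delta_i>\delta_i>\gamma_ix_i .$$

In both cases the state is in $\mathcal D_i$. ∎

### E. Proof of Proposition 1

Take $N=2$, $R=0$, $\omega_g=\infty$, $\nu_i^2=1/V_i$ and $p_i=\sqrt\chi/V_i$, so that $\gamma_i^2V_i=\chi$. With $\Delta=\delta_1^*-\delta_2^*$, linearization gives

$$u_1=-V_1\theta_1+X_{12}I_2\theta_2\sin\Delta,\qquad u_2=-V_2\theta_2-X_{12}I_1\theta_1\sin\Delta .$$

The eigenvalues therefore solve

$$\lambda^2+(1\pm\mathrm j\Lambda)(\sqrt\chi\,\lambda+1)=0,\qquad\Lambda=X_{12}|\sin\Delta|\sqrt{I_1I_2/(V_1V_2)}.$$

For either sign, the real parts of the two roots sum to $-\sqrt\chi$. As $\Lambda\to\infty$, one root tends to $-1/\sqrt\chi$. For $\chi<1$, the other is then unstable.

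To realize large $\Lambda$, join both VSCs to a junction that has unit reactance to the grid. Prescribe $\delta^*=(2\pi/3,\pi/3)$ and the junction voltage $\eta e^{\mathrm j\pi/4}$, with small $\eta>0$. This determines $I_1,I_2$, which tend to $1/\sqrt3$ as $\eta\to0$. The branch reactances $\eta\sin(\delta_i^*-\pi/4)/I_i>0$ make this an EP, with $V_i=\eta\cos(\delta_i^*-\pi/4)>0$. Hence $\Lambda\to\infty$.

For the second claim, take any such star network with unequal row sums $\sum_kX_{ik}I_k\le m$. At the EP (4), $\Delta\ne0$, so $\Lambda>0$. At $\chi=0$ one root has positive real part, and this persists for small $\chi>0$.

Finally, slowing both PLLs by a common factor is equivalent to raising $\omega_g$. Both instabilities therefore persist for finite $\omega_g$ and all sufficiently slow PLLs, and (2) then holds. ∎
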